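# What a Kronecker Sketch Computes: Factorized Influence for Arbitrary Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions compare two gradients through $g^\top(F+\lambda I)^{-1}g'$. In large models, the gradients and the curvature $F$ are first compressed by a Kronecker sketch $P=P_A\otimes P_E$. Existing guarantees for this procedure assume that $F$ is itself a Kronecker product, which excludes EK-FAC and the empirical Fisher. They also require a sketch large enough to lose almost nothing.

We determine what a Gaussian Kronecker sketch computes for every positive semidefinite $F$, up to polylogarithmic factors in the sketch sizes. (i) **Implicit damping**: the sketched self-influence of any fixed gradient lies between its exact values under two Kronecker-sum dampings $\mu I+R_A\otimes I+I\otimes R_E$. Both come from one water-filling rule, applied at nearby sizes. This holds even when the sketch is far too small to preserve influence. (ii) **Regularized projection**: preserving every fixed query, including those outside $\operatorname{range}(F)$, is governed by three effective dimensions, which are necessary and sufficient for each $F$. (iii) **Unregularized projection**: exact preservation is characterized by a Hall-type condition on $\operatorname{range}(F)$, up to one logarithm that cannot be removed.

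No bound depends on the ambient dimension or on a condition number. For unequal factor sizes, the converse bounds in (i) and (ii) also lose the aspect ratio. This loss is unavoidable in (i) for general $F$ and is absent for EK-FAC.

## 1 Introduction

Influence functions estimate how a prediction depends on each training example (Koh and Liang, 2017). At the scale of language models, even a dense random projection of the gradients is too expensive. Systems such as LoGra and TrackStar therefore project the two sides of each layer's gradient matrix separately (Choe et al., 2024; Chang et al., 2025). They then invert the curvature in the projected space.

Hu et al. (2026) analyzed this procedure for K-FAC curvature, $F=A\otimes E$. Their work leaves three questions open.

1. *What happens when $F$ does not factor?* They pose EK-FAC (George et al., 2018) as an open problem, and the empirical Fisher has even less structure.
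2. *What do unseen test gradients cost?* Their bound for gradients outside $\operatorname{range}(F)$ needs factor sizes above the ranks of $A$ and $E$.
3. *What does a sketch compute when it is too small?* Measurements by Seth et al. (2026) suggest that deployed sketches are in this regime and that no scalar ridge describes them.

We answer all three questions with one construction.

**Setup and Notation.** Let $F\succeq0$ act on $\mathcal A\otimes\mathcal E=\mathbb R^{d_A}\otimes\mathbb R^{d_E}$. The factors $P_A$ and $P_E$ are independent, have $m_A$ and $m_E$ rows, and have i.i.d. $\mathcal N(0,1/m_A)$ and $\mathcal N(0,1/m_E)$ entries. Put $P=P_A\otimes P_E$, $m=m_Am_E$, and

$$\tau_\lambda(g,g')=g^\top(F+\lambda I)^{-1}g',\qquad \widetilde\tau_\lambda(g,g')=(Pg)^\top(PFP^\top+\lambda I)^{-1}Pg'.$$

At $\lambda=0$ we use pseudoinverses. A single argument denotes self-influence, so $\tau_\lambda(g)=\tau_\lambda(g,g)$. The operator norm is $\|\cdot\|$.

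For a subspace $\mathcal A'\subseteq\mathcal A$ with orthonormal basis $(a_i)$, the partial trace is $\operatorname{tr}_{\mathcal A'}K=\sum_i(a_i\otimes I)^\top K(a_i\otimes I)$. It is a matrix on $\mathcal E$. Partial traces over subspaces of $\mathcal E$ are defined likewise.

We say that $F$ has *EK-FAC form* if it is diagonal in an orthonormal product basis $a_i\otimes e_j$, with arbitrary eigenvalues $f_{ij}\ge0$. Throughout, $\varepsilon,\delta\in(0,1/2]$, $C$ denotes a large absolute constant, and

$$\ell=\log\frac{2m}{\delta},\qquad \gamma=\begin{cases}1&\text{if $F$ has EK-FAC form,}\\ \max\{m_A/m_E,\ m_E/m_A\}&\text{otherwise.}\end{cases}$$

In particular, $\gamma=1$ for square sketches.

**Our Contributions.** We measure a curvature by three effective dimensions: one for each factor and one in total. A damping is *admissible* at given sizes if it makes all three fit and its factor terms have low rank (Definition 1). Let $\tau^\star_\lambda(g;k_A,k_E)$ be the supremum of $g^\top(F+R)^{-1}g$ over dampings $R$ admissible at sizes $(k_A,k_E)$. This deterministic quantity describes the sketch.

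> **Main Result 1 (Implicit damping, Theorem 3).** Let $L_-=C\ell/\varepsilon^2$ and $L_+=C\gamma\ell^4/\varepsilon$, and suppose $m_A,m_E\ge L_-$. For every $F$, $\lambda>0$ and $g$, with probability at least $1-\delta$,
> $$(1-\varepsilon)\,\tau^\star_\lambda\Big(g;\frac{m_A}{L_-},\frac{m_E}{L_-}\Big)\le\widetilde\tau_\lambda(g)\le(1+\varepsilon)\,\tau^\star_\lambda(g;L_+m_A,L_+m_E).$$

We next identify the sizes at which the sketch adds essentially no damping. With $K=F(F+\lambda I)^{-1}$, define

$$d_\lambda^{A|E}=\|\operatorname{tr}_{\mathcal A}K\|,\qquad d_\lambda^{E|A}=\|\operatorname{tr}_{\mathcal E}K\|,\qquad d_\lambda=\operatorname{tr}K.$$

> **Main Result 2 (Regularized projection, Theorem 5).** Suppose that $m_A,m_E\ge C\ell/\varepsilon^2$ and
> $$m_A\ge C\ell\, d_\lambda^{A|E}/\varepsilon,\qquad m_E\ge C\ell\, d_\lambda^{E|A}/\varepsilon,\qquad m_Am_E\ge C\ell\, d_\lambda/\varepsilon .$$
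> Then any fixed pair $g,g'$ has error at most $\varepsilon\sqrt{\tau_\lambda(g)\tau_\lambda(g')}$ with probability at least $1-\delta$. At constant accuracy, each of the three conditions is necessary for every $F$, up to powers of $\gamma\ell$.

This settles the EK-FAC problem up to logarithms, and it needs no separate leakage term. Finally, letting $\lambda\to0$ gives an algebraic criterion.

> **Main Result 3 (Unregularized projection, Theorem 6).** Up to a logarithmic factor in the sizes, $P$ preserves $\tau_0$ on $V=\operatorname{range}(F)$ if and only if $\dim V\le m_Am_E$ and, for all subspaces $\mathcal A'$ and $\mathcal E'$,
> $$\dim\big(V\cap(\mathcal A'\otimes\mathcal E+\mathcal A\otimes\mathcal E')\big)\le m_E\dim\mathcal A'+m_A\dim\mathcal E'.$$

### 1.1 Related Works

A dense sketch is known to act as a larger scalar ridge (Dereziński et al., 2020; LeJeune et al., 2024). LeJeune et al. also treat sketches that are asymptotically free from $F$. That hypothesis fails when the curvature is aligned with the tensor factors of a Kronecker sketch.

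The closest works are Hu et al. (2026) and Seth et al. (2026). From the former we take the idea of controlling the sketch on the curvature after whitening by the regularizer. The latter observe that, for $F=A\otimes E$ and $\lambda=0$, the sketched inverse factorizes. It then resembles the factored Tikhonov damping of Martens and Grosse (2015). For $\lambda>0$ they find numerically that its mean is close to a Kronecker-sum damping, and they show that it is not exactly of that form. The Kronecker-sum shape is therefore theirs in the K-FAC case. We add a rule that determines the damping for arbitrary $F$, together with proofs in both directions.

Iwen et al. (2021) prove embedding guarantees for modewise sketches in terms of dimension and coherence. For coordinate subspaces, injectivity of a generic Kronecker sketch is the independence problem behind tensor codes and low-rank matrix completion (Brakensiek et al., 2024). Theorem 6 gives an approximate criterion for arbitrary subspaces.

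Several ideas come from other areas. Our three conditions have the shape of the Slepian and Wolf (1973) region and of its quantum analogue (Horodecki et al., 2007). The alternative between a good rescaling and an obstructing subspace is modeled on operator scaling (Gurvits, 2004). Our concentration arguments use the pairing bound of Buchholz (2001), the intrinsic-dimension method of Minsker (2017), and iterated noncommutative Khintchine inequalities (Haagerup and Pisier, 1993; Bandeira et al., 2025).

## 2 Factorized Projection as Implicit Damping

### 2.1 Admissible Dampings

A *damping* at ridge $\lambda\ge0$ is a matrix

$$R=\mu I+R_A\otimes I+I\otimes R_E,\qquad R_A,R_E\succeq0,\quad \mu\ge\lambda,\quad\mu>0 .$$

Write $\tau_R(g)=g^\top(F+R)^{-1}g$, $F_R=R^{-1/2}FR^{-1/2}$ and $K_R=F_R(I+F_R)^{-1}$. Then $0\preceq K_R\preceq I$, and

$$I-K_R=R^{1/2}(F+R)^{-1}R^{1/2},\qquad R^{1/2}K_RR^{1/2}=F-F(F+R)^{-1}F\preceq F. \tag{1}$$

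**Definition 1.** A damping is *$(k_A,k_E)$-admissible* if $\operatorname{rank}R_A\le k_A$, $\operatorname{rank}R_E\le k_E$, and

$$\|\operatorname{tr}_{\mathcal A}K_R\|\le k_A,\qquad\|\operatorname{tr}_{\mathcal E}K_R\|\le k_E,\qquad\operatorname{tr}K_R\le k_Ak_E .$$

We write $\tau^\star_\lambda(g;k_A,k_E)$ for the supremum of $\tau_R(g)$ over these dampings.

Every sufficiently large multiple of the identity is admissible. The next result finds a damping that acts only where a constraint is tight.

**Proposition 2 (Water-filling).** *For $\lambda>0$ and budgets $b_A,b_E,\kappa>0$, there is a damping $R$ such that $K=K_R$ satisfies*

$$\operatorname{tr}_{\mathcal A}K\preceq b_AI,\qquad\operatorname{tr}_{\mathcal E}K\preceq b_EI,\qquad\operatorname{tr}K\le\kappa, \tag{2}$$

$$(\operatorname{tr}_{\mathcal A}K)R_E=b_AR_E,\qquad(\operatorname{tr}_{\mathcal E}K)R_A=b_ER_A,\qquad(\mu-\lambda)(\kappa-\operatorname{tr}K)=0. \tag{3}$$

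*Any such damping has $\operatorname{rank}R_A\le\kappa/b_E$, $\operatorname{rank}R_E\le\kappa/b_A$, and $b_E\operatorname{tr}R_A+b_A\operatorname{tr}R_E\le\operatorname{tr}F$.*

*If $F$ has EK-FAC form, one can take $R_A=\operatorname{diag}(\alpha)$ and $R_E=\operatorname{diag}(\beta)$ from the convex program*

$$\min_{\alpha,\beta\ge0,\ \mu\ge\lambda}\ \ b_E\sum_i\alpha_i+b_A\sum_j\beta_j+\kappa\mu-\sum_{i,j}f_{ij}\log(f_{ij}+\mu+\alpha_i+\beta_j). \tag{4}$$

The proof is in Appendix A. We call such an $R$ a *water-filling damping*, and for EK-FAC we always take it from (4). The budgets $(k_A,k_E,k_Ak_E)$ give a $(k_A,k_E)$-admissible damping.

### 2.2 The Damping Law

**Theorem 3 (Implicit damping of a Kronecker sketch).** *There are absolute constants $C\ge c_0\ge1$ with the following property. Put $L_-=C\ell/\varepsilon^2$ and $L_+=C\gamma\ell^4/\varepsilon$. Assume $m_A,m_E\ge L_-$ and $\lambda>0$. Let*

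- *$R_-$ be any $(m_A/L_-,m_E/L_-)$-admissible damping, and*
- *$R_+$ be any water-filling damping with budgets $(L_+m_A,L_+m_E,c_0L_+m)$.*

*Then for each $g\in\mathcal A\otimes\mathcal E$, with probability at least $1-\delta$,*

$$(1-\varepsilon)\,\tau_{R_-}(g)\le\widetilde\tau_\lambda(g)\le(1+\varepsilon)\,\tau_{R_+}(g). \tag{5}$$

*Consequently, Main Result 1 holds. It also holds at $\lambda=0$ for $g\in\operatorname{range}(F)$.*

*Proof.* The two inequalities in (5) are proved in Appendices B.2 and B.3. By Proposition 2, $R_+$ is $(L_+m_A,L_+m_E)$-admissible. Choosing a sequence $R_-$ with $\tau_{R_-}(g)$ increasing to its supremum gives nested events, and hence Main Result 1.

For $g\in\operatorname{range}(F)$, both $\widetilde\tau_\lambda(g)$ and $\tau^\star_\lambda(g;k_A,k_E)$ increase to their values at zero as $\lambda\downarrow0$. The bounds therefore pass to the limit. ∎

The two halves of (5) use different parts of the water-filling rule. The inequalities (2) make the sketch a near-isometry on the whitened curvature, which gives the lower bound. The equalities (3) say that the curvature has many directions wherever damping was added. A smaller sketch averages these directions into a term that dominates the damping, which gives the upper bound.

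**Remark.** Theorem 3 determines the sketch size needed by each individual query. Consider square sketches with $m_A\ge L_-$, and let $k^*$ be the infimum of all $k$ with $\tau^\star_\lambda(g;k,k)\ge(1-2\varepsilon)\tau_\lambda(g)$. If $m_A>L_-k^*$, the sketch retains at least a $1-3\varepsilon$ fraction of $\tau_\lambda(g)$. If $m_A<k^*/L_+$, it retains at most a $1-\varepsilon$ fraction.

### 2.3 From Self-Influence to Attribution Scores

The self-influence of a query controls its scores against the whole training set.

**Corollary 4.** *Let $F=\frac1n\sum_ig_ig_i^\top$, fix a query $g$, and assume $m_A,m_E\ge L_-$.*

*(i) If $\lambda>0$, then with probability at least $1-2\delta$,*
$$\frac1n\sum_i\big(\widetilde\tau_\lambda(g_i,g)-\tau_\lambda(g_i,g)\big)^2\le(1+2\varepsilon)\tau_\lambda(g)-\tau^\star_\lambda\Big(g;\frac{m_A}{L_-},\frac{m_E}{L_-}\Big).$$

*(ii) If $\lambda=0$ and $0\ne g\in\operatorname{range}(F)$, the squared cosine between the sketched and exact score vectors equals $\widetilde\tau_0(g)/\tau_0(g)$. Theorem 3 therefore bounds it on both sides.*

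*Proof.* Put $Z=n^{-1/2}(g_1,\dots,g_n)$. Let $y$ and $\widetilde y$ be the exact and sketched score vectors, divided by $\sqrt n$.

(i) The vector $\widetilde y$ minimizes $\Psi(w)=\|w\|^2+\lambda^{-1}\|P(g-Zw)\|^2$, and the minimum is $\widetilde\tau_\lambda(g)$. Strong convexity gives $\|y-\widetilde y\|^2\le\Psi(y)-\widetilde\tau_\lambda(g)$. The vector $g-Zy$ is deterministic, so $\Psi(y)\le(1+\varepsilon)\tau_\lambda(g)$ with probability at least $1-\delta$, by Lemma 7 below. Now apply Theorem 3.

(ii) Here $g=Zy$, and $\widetilde y$ is the orthogonal projection of $y$ onto the row space of $PZ$. Moreover, $\|y\|^2=\tau_0(g)$ and $\|\widetilde y\|^2=\widetilde\tau_0(g)$. ∎

## 3 When Factorized Projection Preserves Influence

### 3.1 Regularized Projection

**Theorem 5 (Three effective dimensions).** *Let $\lambda>0$, and define the load*
$$\omega=\max\big\{d_\lambda^{A|E}/m_A,\ \ d_\lambda^{E|A}/m_E,\ \ d_\lambda/m\big\}.$$

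*(i) Suppose $m_A,m_E\ge C\ell/\varepsilon^2$ and $\omega\le\varepsilon/(C\ell)$. For any fixed $g,g'\in\mathcal A\otimes\mathcal E$, with probability at least $1-\delta$,*
$$|\widetilde\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\varepsilon\sqrt{\tau_\lambda(g)\tau_\lambda(g')}.$$

*(ii) Suppose $m_A,m_E\ge C\ell/\varepsilon^2$ and $\omega\le\varepsilon^2/(C\ell)$. With probability at least $1-\delta$, the error is at most $\varepsilon\sqrt{\tau_0(g)\tau_0(g')}$ simultaneously for all $g,g'\in\operatorname{range}(F)$.*

*(iii) Suppose $m_A,m_E\ge C\ell$, and put $L=C\gamma\ell^4$. If $d_\lambda^{A|E}>Lm_A$, or $d_\lambda^{E|A}>Lm_E$, or $d_\lambda>L^2m$, then some fixed $g\neq0$ has $\widetilde\tau_\lambda(g)\le\frac34\tau_\lambda(g)$ with probability at least $1-\delta$.*

The proof is in Appendix C.1.

**Remark.** For EK-FAC, the three dimensions are the largest column sum, the largest row sum and the total sum of the table $f_{ij}/(f_{ij}+\lambda)$. For $F=A\otimes E$, the first two are exactly the factor dimensions of Hu et al. (2026). Part (ii) thus extends their guarantee to every $F$, for Gaussian factors and at the cost of one logarithm. Part (i) replaces the ranks in their leakage theorem by effective dimensions, and these are multiplied by $1/\varepsilon$ instead of $1/\varepsilon^2$. To cover $N$ pairs, replace $\delta$ by $\delta/N$.

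### 3.2 Unregularized Projection

By Theorem 1 of Hu et al. (2026), $\widetilde\tau_0=\tau_0$ on $V=\operatorname{range}(F)$ exactly when $P$ is injective on $V$. For $k_A,k_E\ge1$, say that $V$ satisfies the *Hall condition at $(k_A,k_E)$* if $\dim V\le k_Ak_E$ and

$$\dim\big(V\cap(\mathcal A'\otimes\mathcal E+\mathcal A\otimes\mathcal E')\big)\le k_E\dim\mathcal A'+k_A\dim\mathcal E'$$

for all subspaces $\mathcal A'\subseteq\mathcal A$ and $\mathcal E'\subseteq\mathcal E$.

**Theorem 6 (Hall criterion).** *If any Kronecker sketch with factor sizes $(k_A,k_E)$ is injective on $V$, then $V$ satisfies the Hall condition at $(k_A,k_E)$. Conversely, under that condition a Gaussian Kronecker sketch is almost surely injective on $V$ once*
$$m_A\ge Ck_A\log(2k_Ak_E),\qquad m_E\ge Ck_E\log(2k_Ak_E).$$

The proof is in Appendix C.2.

## 4 Examples and Discussion

**The spectrum does not determine the sketch size.** Take $\lambda=1$ and two EK-FAC tables, each with $2n-1$ ones and zeros elsewhere. If the ones lie on the diagonal, both conditional dimensions equal $1/2$, and $m=\widetilde\Theta(n)$ is needed and suffices at constant accuracy. If they fill the first row and column of an $n\times n$ block, both conditional dimensions equal $n/2$, and the answer is $m=\widetilde\Theta(n^2)$.

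**The damping is not scalar.** Let $F=I_n\otimes ee^\top$ for a unit vector $e$. Take budgets with $b_E\ge1$, $\kappa\ge b_A$ and $n>(1+\lambda)b_A$. Then (2) and (3) hold with $\mu=\lambda$, $R_A=0$ and $R_E=(n/b_A-1-\lambda)ee^\top$. Gradients in $\mathcal A\otimes e$ can be damped heavily, while orthogonal gradients keep the ridge $\lambda$.

**The two factors interact.** Let $V=\{a\otimes e+e\otimes a:a\in\mathbb R^n\}$. If only one side is sketched, a single Gaussian row is injective on $V$. If both are sketched, Theorem 6 requires $m_A+m_E\ge n$.

**The logarithm in Theorem 6 is necessary.** Let $V$ consist of the symmetric tensors in $\mathbb R^n\otimes(\mathbb R^n)^{\otimes(n-1)}$, so that $\dim V\le4^n$. Its projector is
$$\Pi_n=\tfrac1n\Big(I+\sum_{j\ge2}(1\,j)\Big)(I\otimes\Pi_{n-1}),$$
where $(1\,j)$ swaps two tensor factors. Hence $\operatorname{tr}_{\mathcal A}\Pi_n=\frac{2n-1}n\Pi_{n-1}$, and $\dim(V\cap(\mathcal A\otimes\mathcal E'))\le2\dim\mathcal E'$. So the Hall condition holds at $(2,4^n)$. Yet $a^{\otimes n}\in V\cap\ker P$ for every $a\in\ker P_A$, and injectivity forces $m_A\ge n$.

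**The aspect ratio in Theorem 3 is necessary.** Let $F$ project onto the antisymmetric tensors in $\mathbb R^n\otimes\mathbb R^n$, with $n\ge8$. Take $m_A\le m_E=n$ and $g=\sum_ie_i\otimes e_i$. If $w$ is a row of $P_A$, then $w\otimes w=P^\top z$ for some $z$, because $P_E$ is invertible. This $z$ has $z^\top PFP^\top z=0$ and $z^\top Pg>0$. Hence $\widetilde\tau_\lambda(g)\to\infty$ almost surely as $\lambda\downarrow0$.

Now let $R$ be admissible with $k_A\le n/8$. Let $r$ be its least eigenvalue and $e$ a unit eigenvector for the least eigenvalue of $R_E$. For unit $a\in\ker R_A$, the vector $v=a\otimes e$ satisfies $Rv=rv$. By (1),
$$v^\top K_Rv\ge v^\top F(F+rI)^{-1}v=\frac{1-\langle a,e\rangle^2}{2(1+r)}.$$
Summing over a basis of $\ker R_A$ gives $k_A\ge(n-k_A-1)/(2+2r)$, so $r\ge2$. Thus $\tau^\star_\lambda(g;k_A,k_E)\le n/2$ for every $\lambda$. The upper bound can therefore hold only if $L_+>n/(8m_A)=\gamma/8$.

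## 5 Conclusion

A Kronecker sketch behaves as though it raised the damping, direction by direction, until three effective dimensions fit its sizes. This principle describes undersized sketches and characterizes preservation for arbitrary curvature, with or without a ridge.

The results have limits. We treat two Gaussian factors, and the exponent in $\ell^4$ is probably not optimal. The constants are not optimized, so the theorems make no numerical prediction at sizes such as $64\times64$. For EK-FAC the damping solves a convex program, but for general $F$ we prove only its existence. Finally, we compare sketched influence with exact influence and do not address how well either predicts retraining.

## Appendix A. Proofs for Section 2.1 (Admissible Dampings)

*Proof of Proposition 2.* Let $\mathcal C$ be the self-dual cone of triples $\xi=(R_A,R_E,\nu)$ with $R_A,R_E\succeq0$ and $\nu\ge0$. Each triple defines a damping with $\mu=\lambda+\nu$. Put

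$$\Phi(\xi)=\big(b_EI-\operatorname{tr}_{\mathcal E}K_R,\ b_AI-\operatorname{tr}_{\mathcal A}K_R,\ \kappa-\operatorname{tr}K_R\big),\qquad c(\xi)=b_E\operatorname{tr}R_A+b_A\operatorname{tr}R_E+\kappa\nu .$$

The map $\Phi$ is continuous, and (1) gives

$$\langle\Phi(\xi),\xi\rangle=c(\xi)-\operatorname{tr}\big((R-\lambda I)K_R\big)\ge c(\xi)-\operatorname{tr}F. \tag{6}$$

The set $\Omega=\{\xi\in\mathcal C:c(\xi)\le\operatorname{tr}F+1\}$ is compact and convex. By Brouwer's theorem, the map sending $\xi$ to the Euclidean projection of $\xi-\Phi(\xi)$ onto $\Omega$ has a fixed point. At that point, $\langle\Phi(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in\Omega$.

Taking $\xi'=0$ and using (6) gives $c(\xi)\le\operatorname{tr}F$. The extra constraint in $\Omega$ is thus slack, so the inequality extends to all $\xi'\in\mathcal C$. Hence $\Phi(\xi)\in\mathcal C$ and $\langle\Phi(\xi),\xi\rangle=0$. These two statements are (2) and (3).

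For any solution, (3) gives $b_E\operatorname{rank}R_A\le\operatorname{tr}K\le\kappa$, and similarly for $R_E$. The trace bound follows from (6). Finally, the objective in (4) is convex and coercive, and its optimality conditions are (2) and (3). ∎

## Appendix B. Proofs for Section 2.2 (The Damping Law)

Below, *with high probability* (w.h.p.) means with probability $1-O(\delta)$. Each proof uses a bounded number of such events. We rescale $\delta$ and $\varepsilon$ by absolute constants at the end.

### B.1 Standard Tools

**(T1)** An $n\times r$ standard Gaussian matrix with $n\ge r$ has all singular values in $\sqrt n\pm(\sqrt r+\sqrt{2\ell})$ w.h.p. (Davidson and Szarek, 2001).

**(T2)** If $G$ is standard Gaussian with $n\ge\ell$ rows and $X\succeq0$ is fixed, then w.h.p.
$$\|GXG^\top-(\operatorname{tr}X)I\|\le\tfrac14\operatorname{tr}X+C_1n\|X\|,$$
with $C_1$ absolute. Indeed, the Hanson–Wright inequality and a net of the sphere give the bound $C(\sqrt n\|X\|_F+n\|X\|)$ (Vershynin, 2018), and $\|X\|_F^2\le\|X\|\operatorname{tr}X$.

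**(T3)** For independent symmetric $Y_a$ and fixed symmetric $H$, we have $\mathbb E\operatorname{tr}e^{H+\sum_aY_a}\le\operatorname{tr}e^{H+\sum_a\log\mathbb Ee^{Y_a}}$ (Tropp, 2012).

**(T4)** For $p\ge2$, i.i.d. standard Gaussians $h_x$ and fixed matrices $D_x$, the quantity $(\mathbb E\|\sum_xh_xD_x\|_{S_p}^p)^{1/p}$ is at most $C\sqrt p$ times the larger Schatten $p$-norm of the block row and the block column formed by the $D_x$ (Pisier, 2003, §9.8).

**(T5)** Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm (Bhatia, 2007, Chapter 1).

### B.2 Proof of the Lower Bound

We first sketch one factor, then add weights, and then sketch both factors.

**Lemma 7.** *Let $B$ have columns in $\mathcal A\otimes\mathcal E$, with $\|B\|\le1$, $\|B\|_F^2\le m$ and $\|\operatorname{tr}_{\mathcal A}BB^\top\|\le k$, where $k\ge1$. Let $\epsilon\in(0,1]$, and let $Q$ have $n\ge16\ell k/\epsilon^2$ rows and i.i.d. $\mathcal N(0,1/n)$ entries. Then w.h.p.*
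$$\|B^\top((Q^\top Q-I)\otimes I)B\|\le\epsilon .$$

*Proof.* Write $B=\sum_ia_i\otimes B_i$. Then $\Sigma:=\sum_iB_i^\top B_i=B^\top B\preceq I$ and $\sum_iB_iB_i^\top\preceq kI$. For a standard Gaussian vector $w$, put $Y=B^\top(ww^\top\otimes I)B\succeq0$.

By Wick's formula, $\mathbb EY^p$ is a sum over the $(2p-1)!!$ pairings of terms
$$\sum B_{i_1}^\top B_{i_2}\cdots B_{i_{2p-1}}^\top B_{i_{2p}},$$
in which paired indices agree. Give each pair its own copy of $\mathcal A$, and read the product from right to left. The first member of a pair creates that copy, by applying $\sum_ia_i\otimes B_i$ or $\sum_ia_i\otimes B_i^\top$. The second member removes it, by applying the transpose of one of these maps.

Each of the $2p$ maps has norm at most $\sqrt k$. The first is $B$ and the last is $B^\top$. So each term equals $B^\top DB$ with $\|D\|\le k^{p-1}$, and
$$\mathbb EY^p\preceq(2p-1)!!\,k^{p-1}\Sigma\preceq p!\,(2k)^{p-1}\Sigma .$$

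For $|\theta|\le1/(4k)$ it follows that $\log\mathbb Ee^{\theta Y}\preceq\mathbb Ee^{\theta Y}-I\preceq(\theta+4k\theta^2)\Sigma$. Let $S=\sum_{a=1}^n(Y_a-\Sigma)$ for independent copies $Y_a$. Take $\theta=\epsilon/(8k)$ and $q=n\epsilon^2/(16k)\ge\ell>1$. Applying (T3) with $\pm\theta$ gives
$$\mathbb E\operatorname{tr}(\cosh\theta S-I)\le\operatorname{tr}(e^{q\Sigma}-I)\le me^q .$$
Hence $\Pr(\|S\|>\epsilon n)\le me^q/(\cosh2q-1)\le4me^{-q}\le2\delta$. ∎

A single unit column satisfies the hypotheses with $k=1$. Thus, when $m_A,m_E\ge C\ell/\varepsilon^2$, each of $P_A\otimes I$, $I\otimes P_E$ and $P$ preserves the squared norm of a fixed vector up to $1\pm\varepsilon$ w.h.p.

We now transfer a damping to the sketch space. Put $\mathcal A_1=\operatorname{range}R_A$ and $\mathcal A_0=\ker R_A$. Use an eigenbasis of $R_A$ whose first vectors have eigenvalues $\alpha_1\ge\dots\ge\alpha_r>0$, where $r<m_A$. A QR factorization of the first $r$ columns of $P_A$ gives

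$$P_A=U\begin{pmatrix}T&G\\0&H\end{pmatrix},\qquad\text{and we set}\qquad \widehat R_A=U\operatorname{diag}(\alpha_1,\dots,\alpha_r,0,\dots,0)U^\top .$$

Here $T$ is upper triangular and $U$ is orthogonal. Since $U$ depends only on the first $r$ columns, $G$ and $H$ have i.i.d. $\mathcal N(0,1/m_A)$ entries. Define $\mathcal E_1$, $\mathcal E_0$ and $\widehat R_E$ in the same way.

**Lemma 8.** *Let $S\succ0$ act on $\mathcal E$, and put*
$$W=(\widehat R_A\otimes I+I\otimes S)^{-1/2}(P_A\otimes I)(R_A\otimes I+I\otimes S)^{1/2}.$$
*Let $k\ge\max\{r,1\}$ and $\|B\|\le1$. Suppose $\operatorname{tr}_{\mathcal A_0}BB^\top$ has norm at most $k$ and trace at most $m$. If $m_A\ge C\ell k/\varepsilon^2$, then w.h.p. $\|B^\top(W^\top W-I)B\|\le\varepsilon$.*

*Proof.* In an eigenbasis of $S$, the map $W$ is block diagonal. The block for an eigenvalue $\nu$ is

$$W_\nu=U\begin{pmatrix}\Lambda^{-1/2}T\Lambda^{1/2}&\sqrt\nu\,\Lambda^{-1/2}G\\0&H\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\alpha_i+\nu)_{i\le r}. \tag{7}$$

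The entries of $\Lambda$ are nonincreasing. On upper triangular matrices, the map $X\mapsto\Lambda^{-1/2}X\Lambda^{1/2}$ is therefore entrywise multiplication by $\exp(-\frac12|\log\Lambda_i-\log\Lambda_{i'}|)$. This kernel is positive semidefinite with unit diagonal.

Apply (T5) to both $T$ and $T^{-1}$. The singular values of $\Lambda^{-1/2}T\Lambda^{1/2}$ then lie between the extreme singular values of $T$, for all $\nu$ at once. By (T1), they lie in $1\pm\varepsilon$ w.h.p.

Let $x=Bz$ with $\|z\|\le1$, and let $x_0$ be its component in $\mathcal A_0\otimes\mathcal E$. Pad $G$ with independent rows to $n=\lceil16\ell k\rceil$ rows. Lemma 7 with $\epsilon=1$ gives
$$\|(G\otimes I)x_0\|^2\le2n/m_A\le\varepsilon^2 .$$
Applied to $H$, it gives $\|(H\otimes I)x_0\|^2=\|x_0\|^2+O(\varepsilon)$. Both bounds hold w.h.p. uniformly in $z$. Since $\|\sqrt\nu\Lambda^{-1/2}\|\le1$, equation (7) yields $\|Wx\|^2=\|x\|^2+O(\varepsilon)$. ∎

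For a damping $R$, put
$$\widehat R=\mu I+\widehat R_A\otimes I+I\otimes\widehat R_E,\qquad W=\widehat R^{-1/2}PR^{1/2},\qquad\Delta=W^\top W-I .$$

**Lemma 9.** *Let $k_A,k_E\ge1$ bound the ranks of $R_A,R_E$. Let $\|B\|\le1$, $\|\operatorname{tr}_{\mathcal A}BB^\top\|\le k_A$, $\|\operatorname{tr}_{\mathcal E}BB^\top\|\le k_E$ and $\|B\|_F^2\le\kappa$. If*
$$\max\{k_A/m_A,\ k_E/m_E,\ \kappa/m\}\le\varepsilon^2/(C\ell),$$
*then w.h.p. $\|B^\top\Delta B\|\le\varepsilon$.*

*Proof.* Put $R'=\mu I+\widehat R_A\otimes I+I\otimes R_E$. Then $W=W''W'$, where
$$W'=R'^{-1/2}(P_A\otimes I)R^{1/2},\qquad W''=\widehat R^{-1/2}(I\otimes P_E)R'^{1/2}.$$
By Lemma 8, $B'=W'B$ satisfies $\|B'^\top B'-B^\top B\|\le\varepsilon$ w.h.p.

On $\mathcal A\otimes\mathcal E_0$, the map $W'$ equals $W_\mu\otimes I$, with $W_\mu$ as in (7). Hence $\operatorname{tr}_{\mathcal E_0}B'B'^\top=W_\mu XW_\mu^\top$, where $X=\operatorname{tr}_{\mathcal E_0}BB^\top$ has norm at most $k_E$ and trace at most $\kappa$.

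By (7), $\|W_\mu a\|\le2\|a\|+\|P_A\Pi_{\mathcal A_0}a\|$ for all $a$, where $\Pi$ denotes orthogonal projection. So (T2) gives, w.h.p.,
$$\|W_\mu XW_\mu^\top\|\le k:=C'(k_E+\kappa/m_A)$$
for an absolute constant $C'\ge1$. The trace of this matrix is at most $m_Ak\le m$.

Now condition on $P_A$ and apply Lemma 8 to the other factor, with $B'/\sqrt2$ and $S=\mu I+\widehat R_A$. The two errors add to $O(\varepsilon)$. ∎

**Lemma 10.** *Let $x=(I+F_R)^{-1}R^{-1/2}g$ and $B=K_R^{1/2}$. Then $\|x\|^2\le\tau_R(g)$, and*

$$(Pg)^\top(PFP^\top+\widehat R)^{-1}Pg=\tau_R(g)+\min_z\big\{\|z\|^2+(x-Bz)^\top\Delta(x-Bz)\big\}. \tag{8}$$

*Proof.* We have $\tau_R(g)=x^\top(I+F_R)x\ge\|x\|^2$. The left side of (8) equals
$$\min_y\big\{\|y\|^2+\|W(R^{-1/2}g-F_R^{1/2}y)\|^2\big\}.$$
Substitute $y=F_R^{1/2}x+(I+F_R)^{-1/2}z$. The vector to which $W$ is applied becomes $x-Bz$. Expanding gives $\|y\|^2+\|x-Bz\|^2=\tau_R(g)+\|z\|^2$. ∎

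*Proof of the lower bound in (5).* Take $R=R_-$ and $g\ne0$. Put $\bar B=2^{-1/2}(B,\ x/\|x\|)$. This matrix satisfies Lemma 9 with $k_A=m_A/L_-$, $k_E=m_E/L_-$ and $\kappa=k_Ak_E$. So w.h.p. $\|\bar B^\top\Delta\bar B\|\le\varepsilon/2$, which implies
$$|(x-Bz)^\top\Delta(x-Bz)|\le\varepsilon(\|x\|^2+\|z\|^2)\quad\text{for all }z .$$
The right side of (8) is then at least $(1-\varepsilon)\tau_R(g)$. The left side is at most $\widetilde\tau_\lambda(g)$, because $\widehat R\succeq\lambda I$. ∎

### B.3 Proof of the Upper Bound

Fix $c_0=\max\{2000,40C_1\}$, and put
$$s_A=c_0m_A,\qquad s_E=c_0m_E,\qquad\sigma=s_As_E,\qquad\rho=L_+/c_0 .$$
Then $R=R_+$ has budgets $(\rho s_A,\rho s_E,\rho\sigma)$. Write $K=K_R$, and define $\mathcal A_1,\mathcal A_0,\mathcal E_1,\mathcal E_0$ as before. By Proposition 2, $r_A=\dim\mathcal A_1\le s_A$ and $r_E=\dim\mathcal E_1\le s_E$.

We will show that, w.h.p., the sketched curvature dominates the extra damping:

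$$\widetilde D:=(\mu-\lambda)I+P_AR_AP_A^\top\otimes I+I\otimes P_ER_EP_E^\top\ \preceq\ \tfrac\varepsilon3\,(PFP^\top+\lambda I). \tag{9}$$

**Step 1: an expansion.** Split $\sqrt{m_A}P_A=(N_A,G_A)$ along $\mathcal A_1\oplus\mathcal A_0$. Define
$$\Gamma_A=\sqrt{s_A}\,I_{\mathcal A_1}\oplus G_A:\ \mathcal A\to\mathcal A_1\oplus\mathbb R^{m_A}.$$
Label the two target summands $1$ and $0$, and let $J_A$ project onto summand $0$. Make the same definitions for $\mathcal E$, and set
$$M=(\Gamma_A\otimes\Gamma_E)K(\Gamma_A\otimes\Gamma_E)^\top\succeq0 .$$
Its rows and columns split into blocks labeled $11$, $10$, $01$ and $00$.

Form $M^\circ$ from $M$ by replacing each product $(G_A)_{ai}(G_A)_{a'i'}$ with $(G_A)_{ai}(G_A)_{a'i'}-\delta_{aa'}\delta_{ii'}$, and likewise for $G_E$. Put $X_A=\operatorname{tr}_{\mathcal E_0}K$ and $X_E=\operatorname{tr}_{\mathcal A_0}K$. Let $t$ be the trace of the $\mathcal A_0\otimes\mathcal E_0$ block of $K$. Multiplying out gives

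$$M=M^\circ+\Gamma_AX_A\Gamma_A^\top\otimes J_E+J_A\otimes\Gamma_EX_E\Gamma_E^\top-t\,J_A\otimes J_E. \tag{10}$$

**Step 2: the centered term.** We claim that w.h.p.

$$\|M^\circ\|\le\eta\rho\sigma,\qquad\eta:=C_2\ell^2\sqrt{\gamma/\rho}, \tag{11}$$

for an absolute constant $C_2\ge1$. It suffices to bound each of the sixteen blocks. In a given block, each of the four indices of $K_{ij,i'j'}$ is either scaled by $\sqrt{s_A}$ or $\sqrt{s_E}$, or contracted with $G_A$ or $G_E$.

First we decouple. Let $h,h'$ be independent standard Gaussian vectors. Then $h_xh_y-\delta_{xy}$ is the conditional mean of $h_xh_y-h'_xh'_y$ given $h$. By rotation invariance, the latter array has the law of $h_xh'_y+h'_xh_y$. By Jensen's inequality, we may thus replace all occurrences of $G_A$ and $G_E$ by independent copies, losing a factor at most $4$ in $L_p(S_p)$.

Now apply (T4) once to each copy. The $L_p(S_p)$ norm of the block is at most $Cp^2$ times the largest $S_p$ norm of a *flattening*. This is the coefficient array with each Gaussian index $(a,i)$ assigned to the rows or to the columns.

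Each flattening is a tensor product of a reshaped submatrix of $K$ with one factor for each index of $K$. For an $\mathcal A$-index there are three possibilities, and $\mathcal E$-indices are analogous.

- The index is scaled. The factor is $\sqrt{s_A}$, and the index stays on its side.
- Its Gaussian index is assigned to the same side. The factor is a vectorized identity, of norm $\sqrt{m_A}\le\sqrt{s_A}$, and the index stays.
- Its Gaussian index is assigned to the opposite side. The factor is $I_{m_A}$, and the index changes sides.

Let $\mathcal I\subseteq\{i,j,i',j'\}$ be the set of indices that change sides, and $K^{\mathcal I}$ the corresponding reshaping of $K$. Let $\pi(\mathcal I)$ be the product of $\sqrt{s_A}$ or $\sqrt{s_E}$ over $\mathcal I$. The flattening has operator norm at most $\sigma\|K^{\mathcal I}\|/\pi(\mathcal I)$. Using $K^2\preceq K$ and (2), we obtain the following bounds.

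| $\mathcal I$ | Bound on $\lVert K^{\mathcal I}\rVert$ | Bound on the flattening |
|---|---|---|
| empty | $1$ | $\sigma$ |
| one $\mathcal A$-index | $\lVert\operatorname{tr}_{\mathcal A}K^2\rVert^{1/2}\le\sqrt{\rho s_A}$ | $\sigma\sqrt\rho$ |
| contains both types of index | $\lVert K\rVert_F\le\sqrt{\rho\sigma}$ | $\sigma\sqrt\rho$ |
| $\{i,i'\}$ | $\lVert K\rVert_F\le\sqrt{\rho\sigma}$ | $\sigma\sqrt{\rho s_E/s_A}$ |

The remaining cases are symmetric. In the last row, $K^{\mathcal I}$ is a partial transpose. For EK-FAC, $K$ is diagonal, so its partial transposes have norm at most $1$.

Every flattening therefore has operator norm at most $\sigma\sqrt{\rho\gamma}$. Its Frobenius norm is at most $\sigma\|K\|_F\le\sigma\sqrt{\rho\sigma}$. By interpolation, its $S_p$ norm is at most $\sigma^{1+1/p}\sqrt{\rho\gamma}$. Taking $p=\lceil2\ell\rceil$ and applying Markov's inequality proves (11).

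Note that $1/\rho\le\eta^2$. We choose the constant in $L_+$ so that $\eta\le1/100$ and $242c_0\eta^2\le\varepsilon/3$.

**Step 3: the other terms.** By (3), $\operatorname{tr}_{\mathcal E}K$ acts on $\mathcal A_1$ as $\rho s_EI$. Also $X_A=\operatorname{tr}_{\mathcal E}K-\operatorname{tr}_{\mathcal E_1}K$, and $0\preceq\operatorname{tr}_{\mathcal E_1}K\preceq s_EI$. The blocks of $X_A$ thus satisfy
$$(X_A)_{11}\succeq(\rho-1)s_EI,\quad\|(X_A)_{10}\|\le s_E,\quad\|(X_A)_{00}\|\le\rho s_E,\quad\operatorname{tr}(X_A)_{00}=t .$$

The block $(X_A)_{10}$ has rank at most $s_A$. By (T1) and (T2), the matrix $Y_A=\Gamma_AX_A\Gamma_A^\top$ satisfies, w.h.p.,

$$(Y_A)_{11}\succeq(\rho-1)\sigma I,\qquad\|(Y_A)_{10}\|\le2\sigma,\qquad(Y_A)_{00}\succeq\Big(\frac{3t}4-\frac{\rho\sigma}{40}\Big)I. \tag{12}$$

By (T1) we may also assume that $\|N_A\|^2\le4s_A$, and that $N_AN_A^\top\succeq(s_A/4)I$ if $r_A\ge s_A/3$. The same bounds hold for $\mathcal E$.

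Let $M_0\succeq0$ be the diagonal $00$ block of $M/(\rho\sigma)$. Equations (10)–(12) give

$$M_0\succeq\Big(\frac t{2\rho\sigma}-\frac1{20}-\eta\Big)I. \tag{13}$$

**Step 4: proof of (9).** Work on the events above, and take any $z\in\mathbb R^m$. Let $R_{11}$ be the restriction of $R$ to $\mathcal A_1\otimes\mathcal E_1$. Define a vector $\zeta$ by

$$\zeta_{00}=\sqrt\mu\,z,\qquad\zeta_{11}=\sigma^{-1/2}R_{11}^{1/2}(N_A^\top\otimes N_E^\top)z,$$
$$\zeta_{10}=s_A^{-1/2}\big((\mu I+R_A)^{1/2}N_A^\top\otimes I\big)z,\qquad\zeta_{01}=s_E^{-1/2}\big(I\otimes(\mu I+R_E)^{1/2}N_E^\top\big)z .$$

Checking each block shows that $(\Gamma_A\otimes\Gamma_E)^\top\zeta=\sqrt m\,R^{1/2}P^\top z$. By (1), $\zeta^\top M\zeta\le m\,z^\top PFP^\top z$.

Put $u^2=\|\zeta_{10}\|^2+\|\zeta_{01}\|^2$ and $v=\|\zeta_{00}\|$. Since $R_{11}\preceq(\mu I+R_A)\otimes I+I\otimes(\mu I+R_E)$, the bounds on $\|N_A\|$ and $\|N_E\|$ give $\|\zeta_{11}\|^2\le4u^2$. From (10)–(12),

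$$\frac{\zeta^\top M\zeta}{\rho\sigma}\ge\zeta_{00}^\top M_0\zeta_{00}+\Big(1-\frac1\rho\Big)u^2-\eta\big(5u^2+2\sqrt5\,uv\big)-\frac{4\sqrt2}\rho\,uv .$$

The last three terms are at least $\frac34u^2-11\eta uv\ge\frac12u^2-121\eta^2v^2$. Since $m/(\rho\sigma)\le\eta^2$,

$$\eta^2\,z^\top PFP^\top z\ \ge\ \zeta_{00}^\top M_0\zeta_{00}+\tfrac12u^2-121\eta^2v^2. \tag{14}$$

*Suppose $\mu=\lambda$.* Then $v^2=\lambda\|z\|^2$, and (14) gives $u^2\le242\eta^2z^\top(PFP^\top+\lambda I)z$.

*Suppose $\mu>\lambda$.* Then (3) gives
$$\rho\sigma=\operatorname{tr}K\le t+\rho s_Er_A+\rho s_Ar_E .$$
So one of $t/(\rho\sigma)$, $r_A/s_A$ and $r_E/s_E$ is at least $1/3$. In the first case, (13) gives $M_0\succeq I/10$. In the other two, the lower bound on $N_AN_A^\top$ or $N_EN_E^\top$ gives $u^2\ge v^2/4$. In each case the right side of (14) is at least $(u^2+v^2)/20$.

In both situations,
$$u^2+(\mu-\lambda)\|z\|^2\le242\eta^2\,z^\top(PFP^\top+\lambda I)z .$$
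The left side is at least $z^\top\widetilde Dz/c_0$. This proves (9).

**Step 5: conclusion.** Let $x=(F+R)^{-1}g$. Then
$$Pg=PFx+\mu Px+(P_AR_A^{1/2}\otimes I)(R_A^{1/2}\otimes P_E)x+(I\otimes P_ER_E^{1/2})(P_A\otimes R_E^{1/2})x .$$
By Cauchy–Schwarz, $(z^\top Pg)^2\le\Xi\cdot z^\top(PFP^\top+\lambda I+\widetilde D)z$ for all $z$, where
$$\Xi=x^\top Fx+\mu\|Px\|^2+\|(R_A^{1/2}\otimes P_E)x\|^2+\|(P_A\otimes R_E^{1/2})x\|^2 .$$
The vector $x$ is deterministic, so Lemma 7 gives $\Xi\le(1+\varepsilon/3)\tau_R(g)$ w.h.p. Together with (9),
$$\widetilde\tau_\lambda(g)=\max_{z\ne0}\frac{(z^\top Pg)^2}{z^\top(PFP^\top+\lambda I)z}\le(1+\varepsilon/3)^2\tau_R(g)\le(1+\varepsilon)\tau_R(g).\qquad∎$$

## Appendix C. Proofs for Section 3 (Preserving Influence)

### C.1 Proof of Theorem 5

For (i) and (ii), use Lemma 10 with $R=\lambda I$. Then $\widehat R=\lambda I$ and $W=P$, so the minimum in (8) equals $\widetilde\tau_\lambda(g)-\tau_\lambda(g)$. After normalizing $g$ and $g'$, polarization reduces both claims to the case $g=g'$.

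*(i)* Apply Lemma 9 to $2^{-1/2}(B,\ x/\|x\|)$ with accuracy $\sqrt\varepsilon/8$, taking $k_A=d_\lambda^{A|E}+1$, $k_E=d_\lambda^{E|A}+1$ and $\kappa=d_\lambda+1$. This gives $\|B\Delta B\|\le1/2$ and $\|B\Delta x\|\le\sqrt\varepsilon\|x\|/4$ w.h.p. Lemma 7 gives $|x^\top\Delta x|\le\varepsilon\|x\|^2/2$ w.h.p. The minimum in (8) is
$$x^\top\Delta x-(B\Delta x)^\top(I+B\Delta B)^{-1}B\Delta x .$$
Its absolute value is at most $\varepsilon\|x\|^2\le\varepsilon\tau_\lambda(g)$.

*(ii)* Lemma 9 gives $\|B\Delta B\|\le\varepsilon/2$ w.h.p. Write $g=F^{1/2}y$ with $\|y\|^2=\tau_0(g)$. Then $x=Bw$ for $w=(I+F/\lambda)^{-1/2}y$. The minimum in (8) becomes $w^\top B\Delta B(I+B\Delta B)^{-1}w$. Its absolute value is at most $\varepsilon\|w\|^2\le\varepsilon\tau_0(g)$.

*(iii)* Take $R=R_+$ from Theorem 3 with $\varepsilon=1/2$, and put $(k_A,k_E)=(L_+m_A,L_+m_E)$. If some $g$ has $\tau_R(g)<\tau_\lambda(g)/2$, then (5) finishes the proof. Otherwise $F+R\preceq2(F+\lambda I)$, which implies $F+R\succeq2(R-\lambda I)$. We show that this bounds all three dimensions.

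Let $w$ be a unit eigenvector of $R$ with eigenvalue $r\ge4\lambda$. Then $F+R\succeq2(r-\lambda)ww^\top$, so (1) gives

$$w^\top K_Rw\ge1-\frac r{2(r-\lambda)}\ge\frac13. \tag{15}$$

Write $K_\lambda=F(F+\lambda I)^{-1}$. Since $R\succeq\lambda I$, equation (1) also gives $\lambda K_\lambda\preceq R^{1/2}K_RR^{1/2}$.

Suppose $\mu+\|R_E\|\ge4\lambda$. Let $e$ be a top eigenvector of $R_E$, and sum (15) over $w=a_i\otimes e$, where $(a_i)$ is an eigenbasis of $R_A$. This gives $d_\lambda^{A|E}\le d_A\le3k_A$.

Suppose instead that $\mu+\|R_E\|<4\lambda$. On $\mathcal A_0\otimes\mathcal E$ we have $R=I\otimes(\mu I+R_E)$, so $\|\operatorname{tr}_{\mathcal A_0}K_\lambda\|\le4k_A$. Also $\|\operatorname{tr}_{\mathcal A_1}K_\lambda\|\le\dim\mathcal A_1\le k_A$.

In both cases $d_\lambda^{A|E}\le5k_A$. By symmetry, $d_\lambda^{E|A}\le5k_E$.

It remains to bound $d_\lambda$. If $\mu+\|R_E\|\ge4\lambda$, then $d_\lambda\le d_A\,d_\lambda^{E|A}\le15k_Ak_E$. The same bound holds if $\mu+\|R_A\|\ge4\lambda$. Otherwise $R\preceq8\lambda I$, and $d_\lambda\le8\operatorname{tr}K_R\le8k_Ak_E$.

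These three bounds contradict the hypothesis once $L\ge5L_+$. ∎

### C.2 Proof of Theorem 6

A Kronecker sketch with factor sizes $(k_A,k_E)$ has rank at most $k_Ak_E$. It maps $\mathcal A'\otimes\mathcal E+\mathcal A\otimes\mathcal E'$ into a space of dimension at most $k_E\dim\mathcal A'+k_A\dim\mathcal E'$. This proves necessity.

For sufficiency, take $F=\Pi_V$. For each $\lambda>0$, choose a water-filling damping with budgets $(3k_A,3k_E,9k_Ak_E)$. Since $\operatorname{tr}K_R\le\dim V<9k_Ak_E$, equation (3) gives $\mu=\lambda$.

By Proposition 2, $R_A$ and $R_E$ stay bounded. Along some sequence $\lambda\downarrow0$, the matrices $R_A,R_E,R,K_R$ therefore converge to limits $R_A^*,R_E^*,R^*,K^*$. Let $\mathcal A'$ and $\mathcal E'$ be the ranges of $R_A^*$ and $R_E^*$. Put
$$\mathcal X=\operatorname{range}R^*=\mathcal A'\otimes\mathcal E+\mathcal A\otimes\mathcal E',\qquad N=k_E\dim\mathcal A'+k_A\dim\mathcal E'.$$

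Passing to the limit in (3) gives $\operatorname{tr}((\Pi_{\mathcal A'}\otimes I)K^*)=3k_E\dim\mathcal A'$, and similarly for $\mathcal E'$. Both projectors are dominated by $\Pi_{\mathcal X}$, so
$$\operatorname{tr}(\Pi_{\mathcal X}K^*)\ge\tfrac32N .$$

For an upper bound, let $V'$ be a complement of $V\cap\mathcal X$ in $V$. Any limit $w$ of unit vectors in $R^{-1/2}V'$ satisfies $(R^*)^{1/2}w\in V'\cap\mathcal X=\{0\}$, and hence $w\perp\mathcal X$. The matrix $K_R$ is dominated by the projector onto $R^{-1/2}V$. That projector is the sum of the projector onto $R^{-1/2}V'$ and a projector of rank $\dim(V\cap\mathcal X)$. Therefore
$$\operatorname{tr}(\Pi_{\mathcal X}K^*)\le\dim(V\cap\mathcal X)\le N .$$

The two bounds force $N=0$, so $R^*=0$. Choose $\lambda$ with $R\preceq I$. Then every nonzero eigenvalue of $K_R$ is at least $1/2$.

Apply Lemma 9 to $B=K_R^{1/2}$, with accuracy $1/4$, a small constant $\delta$, and the smallest sizes allowed by the theorem. With positive probability, $\|WBz\|^2\ge\|z\|^2/4$ for all $z\in\operatorname{range}K_R$. On that event $W$ is injective on $\operatorname{range}K_R=R^{-1/2}V$, so $P$ is injective on $V$.

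Injectivity is the nonvanishing of a polynomial in the entries of $P_A$ and $P_E$, so it holds almost surely. Adding rows to either factor preserves it. ∎
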